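\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

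\title{First-Order Stationarity without Lipschitz Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian noising bounds the Hessian of the potential from above, whatever the data. In optimization, this one-sided bound is all that gradient descent needs. We determine what it is worth in sampling. Let $q\propto e^{-V}$ on $\R^d$ with $\nabla^2V\preceq LI$, and let $H_0$ be the initial relative entropy. First, we reach relative Fisher divergence $\eps$ with $\tilde O(dLH_0/\eps)$ evaluations of $V$, or of the score alone. This covers posteriors, products and tempered versions of arbitrary noised data. Second, we prove a matching lower bound for $1\le H_0\le d$, against every algorithm with exact local access to $V$. Third, under a log-Sobolev inequality with condition number $\kappa$, sampling from a warm start takes $\tilde\Theta(\kappa d)$ queries. So the lower Hessian bound, which optimization never uses, is what makes sublinear dimension dependence possible in sampling. Without it, gradients, higher derivatives and momentum save at most logarithmic factors over a random walk.
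\end{abstract}

\section{Introduction}

A law $p$ is approximately stationary for a target $q\propto e^{-V}$ when the relative Fisher divergence
\[
\F(p\,\|\,q)=\E_p\Big\|\nabla\log\frac pq\Big\|^2
\]
is small. This quantity is the squared Wasserstein gradient of $\KL(\cdot\,\|\,q)$, so it corresponds to the squared gradient norm in nonconvex optimization. \citet{source} extended the correspondence to reverse diffusions. Their continuous-time contraction theorems hold for essentially any data. Their theorems on algorithms assume Lipschitz scores, that is, $-LI\preceq\nabla^2V\preceq LI$.

The two halves of this assumption have different origins. The upper bound comes from the noise: any law convolved with $N(0,\sigma^2I)$ satisfies it with $L=\sigma^{-2}$. The lower bound is a restriction on the data, and for data of radius $R$ its constant can be of order $R^2/\sigma^4$. Optimization uses only the upper bound. It gives the descent lemma, from which both the dimension-free rate for stationary points and the linear rate under the Polyak--{\L}ojasiewicz (PL) inequality follow.

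We ask whether sampling can likewise dispense with the lower bound. It can, and the price is one factor of the dimension, up to logarithms (Table~\ref{tab}).

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Task & Optimization, & Sampling, & Sampling,\\
 & $\nabla^2V\preceq LI$ & $\|\nabla^2V\|\le L$ & $\nabla^2V\preceq LI$\\
\midrule
stationarity & $O(LH_0/\eps)$ & $\tilde O(d^{1/3}LH_0/\eps)$ & $\tilde\Theta(dLH_0/\eps)$ (Theorems~\ref{thm:upper}, \ref{thm:lower})\\
PL or log-Sobolev & $O(\kappa)$ & subpolynomial in $d$ & $\tilde\Theta(\kappa d)$ (Theorem~\ref{thm:lsi})\\
\bottomrule
\end{tabular}
\caption{Query complexity. Here $H_0$ is the initial objective gap and $\eps$ bounds the squared gradient. The second row is for constant gap and constant accuracy. The two-sided entries are from \citet{ccrz} and \citet{guo}.}
\label{tab}
\end{table}

\paragraph{Why a fixed target?}
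If the scores of $q$ are known at all noise levels, a reverse diffusion samples $q$ globally. Once a diffusion model is conditioned on a measurement, tilted by a reward or multiplied by another model, the noised scores of the new target are generally unavailable. Only its own score remains. Global sampling can then be intractable, and stationarity is the guarantee one can still ask for.

\subsection{Related work}

\paragraph{Stationarity for smooth targets.}
\citet{bal} introduced the Fisher criterion and proved that averaged Langevin Monte Carlo meets it in $O(dL^2H_0/\eps^2)$ steps. \citet{cw} obtained $\tilde O(\sqrt d\,LH_0/\eps)$ with the proximal sampler, and \citet{ccrz} lowered the dimension factor to $d^{1/3}$. All three assume two-sided smoothness, and the last two also depend logarithmically on an initial R\'enyi divergence. \citet{cgll} proved a lower bound $(L/\eps)^{1-o(1)}$ by hiding a bump in the density. That bound does not grow with $d$.

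\paragraph{Dimension dependence in sampling.}
Well-conditioned log-concave targets can be sampled with $d^{o(1)}$ queries \citep{openai}, and \citet{guo} extend subpolynomial bounds to smooth isoperimetric targets. See \citet{zs} for lower bounds in these classes. \citet{alpw} show that random-walk Metropolis has spectral gap at least of order $1/(\kappa d)$ for smooth strongly log-concave targets. With scores at every noise level, arbitrary data take $\tilde\Theta(\sqrt d)$ queries \citep{xp,ccc}.

\paragraph{Borrowed ideas.}
The last step of our algorithm is a truncated step of the proximal sampler \citep{lst}. The exact backward step has Fisher divergence bounded by the entropy it dissipates \citep[Lemma~1]{cw}, a consequence of Fisher monotonicity along reverse flows \citep{wib,source}. Stopping a Markov chain at a random time to make its entropy production small is as in \citet{liu}. The lower bounds use superconcentration of maxima \citep{chat}, mean-difference estimates for mixtures \citep{cm,ms}, and chains of hidden directions \citep{carmon}.

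\subsection{Contributions and paper organization}

\paragraph{An algorithm that needs only the upper Hessian bound.}
We run a random walk and finish with one short reverse-diffusion step (Theorem~\ref{thm:upper}). The score may be discontinuous, and the initial law needs only finite relative entropy.

\paragraph{Matching lower bounds.}
We build a random reweighting of the Gaussian that Langevin dynamics reaches in time $\kappa$, but that a query detects with probability only $\tilde O(1/(\kappa d))$. One copy gives the log-Sobolev lower bound (Theorem~\ref{thm:lsi}). A chain of copies gives the lower bound for stationarity, which is sharp jointly in $d$, $L$, $H_0$ and $\eps$ up to logarithms (Theorem~\ref{thm:lower}).

\paragraph{Organization.}
Section~\ref{sec:setting} defines the targets and oracles. Sections~\ref{sec:upper}--\ref{sec:lower} state the three theorems, which are proved in Appendices~\ref{app:upper}--\ref{app:lower}. All oracles are exact.

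\section{Setting: one-sided smoothness and local queries}
\label{sec:setting}

\paragraph{Targets.}
We consider probability densities $q\propto e^{-V}$ on $\R^d$ of the following kind.

\begin{assumption}[One-sided smoothness]
\label{ass}$V:\R^d\to\R$, and $V-\frac L2\|\cdot\|^2$ is concave.
\end{assumption}

Such a $V$ is locally Lipschitz. At a kink, $\nabla V$ means any supergradient. We set $\F(p\,\|\,q)=4\int q\,\|\nabla\sqrt{p/q}\|^2$ if $\sqrt{p/q}\in H^1_{\rm loc}$, and $+\infty$ otherwise. We say $q$ has \emph{log-Sobolev constant} $c$ if $\KL(p\,\|\,q)\le\frac c2\F(p\,\|\,q)$ for all $p$.

\paragraph{Targets built from diffusion models.}
Let $\rho_s$ be the Ornstein--Uhlenbeck marginal of any data law at time $s>0$, and put $\sigma_s^2=1-e^{-2s}$. Then $\log\rho_s(x)+\|x\|^2/(2\sigma_s^2)$ is the logarithm of a Laplace transform, hence convex. This fact is classical; see, e.g., \citet{el}. Consequently, for noised data laws $\rho_s^{(i)}$, every normalizable density
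\begin{equation}
q\propto e^{r}\prod_i\big(\rho^{(i)}_s\big)^{a_i},\qquad a_i\ge0,\quad \nabla^2r\succeq-L_rI,
\label{eq:guided}
\end{equation}
satisfies Assumption~\ref{ass} with $L=L_r+\sum_ia_i/\sigma_s^2$. Conversely, every target satisfying the assumption is a Gaussian tilted by a convex reward $r$. Up to scaling, the two classes coincide.

\paragraph{Algorithms.}
An algorithm is randomized and adaptive. It knows the numerical parameters and may draw independent samples from an initial law $p_0$ with $\KL(p_0\,\|\,q)\le H_0$. A \emph{value} query returns $V(x)$, and a \emph{score} query returns $-\nabla V(x)$. A \emph{local} query returns the germ of $V$ at $x$, which includes all existing derivatives. An algorithm \emph{uses $N$ queries} if, on every admissible input, it terminates almost surely and makes at most $N$ queries with probability at least $0.99$. Its output law is $\hat p$.

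Throughout, $C$ and $c$ are positive universal constants, $\gamma$ is the standard Gaussian measure, and $G,G'$ are independent standard Gaussian vectors.

\section{Stationarity from one short reverse step}
\label{sec:upper}

A small Fisher divergence requires $\hat p$ to reproduce the kinks of $q$. An exact backward diffusion step does this automatically. However, Assumption~\ref{ass} bounds $q$ only from below near a queried point, so rejection sampling has no envelope for that step. We truncate the step, and first run a random walk until the truncation is rarely active.

Rescale so that $L=1$. For a parameter $\lambda\ge1$ put
\[
\sigma^2=\frac1{5000\,\lambda(d+\lambda)},\qquad \Sigma=48\lambda\sigma,\qquad w(y,x)=V(y)-V(x),
\]
\[
\chi(u)=\min\{1,(2-u)_+\},\qquad \omega(u)=\chi(|u|),\qquad \alpha(u)=e^{u-2}\chi(u)^2 .
\]
\begin{enumerate}
\item \emph{Random walk.} From $p_0$, run the rate-one continuous-time Metropolis chain for a time uniform on $[0,T]$, and call the result $X$. Proposals are $x+sG$, where $s=\sqrt2\sigma$ with probability $\frac12$ and $s=2^j\Sigma$ with probability $\frac7{16}8^{-j}$, $j\ge0$.
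\item \emph{Forward step.} Set $Y=X+\sigma G$. Continue with probability $\omega(w(Y,X))^2$, and otherwise abort.
\item \emph{Reverse step.} Draw $X'=Y+\sigma G'$ and output it with probability $\alpha(w(Y,X'))$. If it is not output, repeat this step with probability $\omega(w(Y,X'))$, and otherwise abort.
\end{enumerate}
After an abort, the algorithm starts afresh.

\begin{theorem}[Stationarity under one-sided smoothness]
\label{thm:upper}
Let Assumption~\ref{ass} hold, let $H_0\ge1$ and $0<\eps\le L$, and put $\Lambda=\log(edL/\eps)$. For suitable $\lambda$ and $T$, the output satisfies $\F(\hat p\,\|\,q)\le\eps$, and the algorithm uses
\[
N=C\,\frac{(d+\Lambda)\,LH_0}{\eps}\,\Lambda
\]
value queries. The same output law can be produced from $CN\Lambda\log N$ score queries and no value queries.
\end{theorem}

\begin{corollary}[Guidance with arbitrary data]
For the target \eqref{eq:guided}, Fisher divergence $\eps\le L$ is reached with
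$\tilde O\big(d\,(L_r+\sum_ia_i/\sigma_s^2)\,H_0/\eps\big)$
evaluations of $\nabla r$ and of the scores at the single noise level $s$. No assumption on the data laws is needed.
\end{corollary}

\begin{remark}[Why the truncation is affordable]
The truncation is active where the potential falls steeply. Mass near such a place makes the random walk dissipate entropy, so there is little of it at a random stopping time. The score in these places is unbounded, and an integration by parts using only $\Delta V\le Ld$ controls its contribution.
\end{remark}

\section{A linear lower bound under a log-Sobolev inequality}
\label{sec:lsi}

Assumption~\ref{ass} is preserved by taking the maximum of two densities. A maximum hides the smaller density completely. We hide the following random reweighting of $\gamma$, which we call a \emph{gate}.

\begin{proposition}[Gates]
\label{prop:gate}
Let $\kappa\ge1$, $\Lambda\ge\max\{1,\log(d\kappa)\}$ and $d\ge C\Lambda^5$. There is a random function $\xi:\R^d\to(0,\infty)$, bounded away from zero, with the following properties.
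\begin{enumerate}
\item[(G1)] $\log\xi+\frac12\|\cdot\|^2$ is convex, and $\xi\le e^{d/2000}$.
\item[(G2)] $\E\sqrt{\xi(x)}\le\delta$ for every $x$, where $\delta\le\min\{C\Lambda^5/(\kappa d),\,10^{-3}\}$.
\item[(G3)] With probability at least $1-d^{-2}$, we have $|\gamma(\xi)-1|\le0.1$ and $\gamma(\sqrt\xi)\le0.1$, the law $\nu\propto\xi\gamma$ has log-Sobolev constant $C$, and
\begin{equation}
\big(\nu(f)-\gamma(f)\big)^2\le\kappa\int\|\nabla f\|^2\dd(\gamma+\nu)\qquad\text{for all }f\in H^1(\gamma).
\label{eq:meandiff}
\end{equation}
\end{enumerate}
\end{proposition}

The construction rests on the squared distance to a random cloud of points. This function satisfies the upper Hessian bound. At a suitable density of points, it fluctuates by $O(1)$ while its gradient has norm of order $\sqrt d$. A diffusion therefore sees about $d$ independent values of it per unit time, whereas a query sees one.

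\begin{theorem}[Complexity under a log-Sobolev inequality]
\label{thm:lsi}
Let $\kappa\ge C$, $\Lambda=\log(d\kappa)$ and $d\ge C\Lambda^5$. Consider targets that satisfy Assumption~\ref{ass} and have log-Sobolev constant $\kappa/L$, with $H_0=1$. Then $C\kappa d\Lambda$ value queries suffice to ensure $\mathrm{TV}(\hat p,q)\le\frac14$. Every algorithm with this guarantee needs at least
\[
c\,\kappa d/\Lambda^5
\]
local queries, even when $p_0$ is a fixed Gaussian.
\end{theorem}

\begin{remark}[The cost is not caused by metastability]
For constant $\kappa$, Langevin dynamics mixes on these targets in time $O(1/L)$, and yet nearly $d$ queries are needed. By comparison, the sampler of \citet{ccc} uses $\tilde O(\sqrt d)$ queries when it is given the scores of the target along the whole noising path.
\end{remark}

\section{The matching lower bound for stationarity}
\label{sec:lower}

A single gate uses only $O(1)$ of the initial relative entropy. To use all of $H_0$, we place independent gates along a hidden path, with mass increasing along the path. Every nearly stationary law must have much of its mass at the far end. An algorithm can get there only by finding the gates one after another.

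\begin{theorem}[Lower bound for stationarity]
\label{thm:lower}
Let $0<\eps\le L$ and $\Lambda=\log(edL/\eps)$. Suppose that
\[
d\ge C\Lambda^5,\qquad \eps\le cL/\Lambda^2,\qquad 1\le H_0\le d .
\]
Every algorithm that ensures $\F(\hat p\,\|\,q)\le\eps$ for all targets satisfying Assumption~\ref{ass} needs at least
\[
\frac{c}{\Lambda^7}\cdot\frac{d\,LH_0}{\eps}
\]
local queries. This holds even when $p_0$ is a fixed Gaussian and $p_0\le e^{H_0}q$ pointwise.
\end{theorem}

\begin{remark}[Range of parameters]
For large $d$, the hypotheses cover every polynomially small $\eps/L$. The range of $H_0$ extends from warm starts to the usual cold starts. Throughout this range, Theorems~\ref{thm:upper} and \ref{thm:lower} differ by a factor $O(\Lambda^8)$.
\end{remark}

\section{Conclusion}

The Hessian bound supplied by noising is enough for first-order stationarity, at the optimization rate multiplied by the dimension. No local algorithm removes that factor, even under the sampling analog of the PL inequality.

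Three questions remain open. Our hard targets are Gaussians tilted by convex rewards, so the lower bounds do not settle the smaller class of untilted Gaussian convolutions. We have not determined the logarithmic factors or the regime $H_0\gg d$. Finally, the algorithm assumes exact scores.

\appendix

\section*{Conventions for the appendices}

\emph{Notation.} $A\lesssim B$ means $A\le CB$. The density of $N(0,s^2I)$ is $\varphi_s$, and $\varphi=\varphi_1$. We write $\mu(f)=\int f\dd\mu$ and $\Ent_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. Derivatives of locally Lipschitz functions are taken almost everywhere.

\emph{Standard facts.} We use the following from \citet[Chapters 4 and 5]{bgl}.
\begin{itemize}
\item The measure $\gamma$ has log-Sobolev constant $1$. A log-Sobolev inequality implies the Poincar\'e inequality with the same constant, and both tensorize.
\item Multiplying a density by a function with values in $[a,b]$ multiplies its log-Sobolev constant by at most $b/a$ (Holley--Stroock).
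\item If $\Ent_\mu(g^2)\lesssim\mu(\|\nabla g\|^2)+\mu(g^2)$ and $\Var_\mu(g)\lesssim\mu(\|\nabla g\|^2)$ for all $g$, then $\mu$ has a universal log-Sobolev constant (tightening).
\item For the uniform law on two points, $\Ent(g^2)\le\frac12(g(0)-g(1))^2$.
\end{itemize}
A log-concave law on $\R$ has Poincar\'e constant at most $12$ times its variance \citep{bobkov}. The Gibbs variational inequality, applied to linear functions, gives for $g\ge0$
\begin{equation}
\|\E[g(G)G]\|^2\le2\gamma(g)\Ent_\gamma(g).
\tag{E1}\label{eq:gibbs}
\end{equation}
If $Z$ is uniform on the unit sphere or ball of $\R^k$, comparison of even moments with a Gaussian gives
\begin{equation}
\E e^{t\ip aZ^2}\le(1-2t\|a\|^2/k)^{-1/2}\qquad(0\le2t\|a\|^2<k).
\tag{E2}\label{eq:sphere}
\end{equation}

\section{Proofs for Section~\ref{sec:upper}: the algorithm}
\label{app:upper}

Take $L=1$. Integrating the tangent quadratic bound on $V$ gives $1\ge q(x)(2\pi)^{d/2}e^{\|\nabla V(x)\|^2/2}$. Thus $V$ is bounded below and $\nabla V$ grows at most linearly. This justifies the Gaussian integration by parts below.

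\subsection{Entropy dissipation controls the potential}

For a density $p=hq$ define
\[
\D_s(h)=\frac12\iint\varphi_s(x-y)\min\{q(x),q(y)\}\,\big(h(x)-h(y)\big)\log\frac{h(x)}{h(y)}\dd x\dd y .
\]
Let $\D$ be the average of $\D_s$ over the random step length $s$. The laws $h_tq$ of the Metropolis chain satisfy
\begin{equation}
\int_0^T\D(h_t)\dd t\le H_0 .
\label{eq:dissip}
\end{equation}
If $h_0$ is bounded above and below, this follows by differentiating the relative entropy. Truncation and Fatou's lemma give the general case. Since $\D$ is convex, the law $hq$ of the randomly stopped chain has $\D(h)\le H_0/T$.

In this subsection and the next, $X\sim p=hq$ is arbitrary and $\eta=\D(h)+e^{-\lambda}$. From $\E e^{\|G\|^2/4}=2^{d/2}$ we get
\begin{equation}
\E\big(\|G\|^2-4(d+\lambda)\big)_+\le4e^{-\lambda}.
\label{eq:chi}
\end{equation}

\begin{lemma}[Oscillation of the potential]
\label{lem:osc}
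Let $R_s=V(X)-V(X+sG)$. Then
\begin{align}
\E(R_s-\lambda-1)_+&\le4\D_s(h)+e^{-\lambda}&&(s>0),\label{eq:drop}\\
\E\big(|R_s|-\tfrac14\big)_+&\lesssim\eta&&(0<s\le3\sigma).\label{eq:osc}
\end{align}
\end{lemma}

\begin{proof}
We may assume the dissipations are finite, so $h>0$ almost everywhere. With $Z=X+sG$,
\[
R_s=\log\frac{h(X)}{h(Z)}+\log\frac{p(Z)}{p(X)} .
\]
Since $\E[p(Z)/p(X)]=1$, the expected excess of the second term over $\lambda$ is at most $e^{-\lambda}$. On $\{R_s>0\}$, we have $q(X)=\min\{q(X),q(Z)\}$. The inequality $a(\log\frac ab-1)_+\le2(a-b)\log\frac ab$ then bounds the expected excess of the first term over $1$, on this event, by $4\D_s(h)$. This proves \eqref{eq:drop}.

The function $s\mapsto R_s+s^2\|G\|^2/2$ is convex on $\R$ and vanishes at $0$. Hence, for $0<s\le\Sigma$,
\[
|R_s|\le\frac s\Sigma\max\{R_\Sigma,R_{-\Sigma}\}+s\Sigma\|G\|^2 .
\]
For $s\le3\sigma$ we have $(\lambda+1)s/\Sigma\le\frac18$ and $4(d+\lambda)s\Sigma\le\frac18$. Now \eqref{eq:osc} follows from \eqref{eq:chi} and from \eqref{eq:drop} at step length $\Sigma$.
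\end{proof}

Put $Y=X+\sigma G$, $X'=Y+\sigma G'$ and $X''=Y+2\sigma G'$. These are Gaussian perturbations of $X$ with standard deviations $\sigma$, $\sqrt2\sigma$ and $\sqrt5\sigma$. By \eqref{eq:osc},
\begin{equation}
\PP\big(|w(Y,X)|>1\big)+\PP\big(|w(Y,X')|>1\big)+\E\big(w(Y,X'')-1\big)_+\lesssim\eta .
\label{eq:rare}
\end{equation}

\begin{lemma}[The score in the truncation layer]
\label{lem:layer}
$\sigma^2\,\E\big[\|\nabla V(X')\|^2\one\{1<w(Y,X')<2\}\big]\lesssim\eta$.
\end{lemma}

\begin{proof}
Fix $Y=y$ and let $W(z)=w(y,y+\sigma z)$. Then $W+\sigma^2\|z\|^2/2$ is convex, so $\Delta W\ge-\sigma^2d$ as a distribution. Testing against the nonnegative function $(1-\chi(W))\varphi$ gives
\[
\int\|\nabla W\|^2\one\{1<W<2\}\dd\gamma\le\int(1-\chi(W))\big(\ip z{\nabla W}+\sigma^2d\big)\dd\gamma .
\]
Convexity also gives $\ip z{\nabla W(z)}\le W(2z)-W(z)+\sigma^2\|z\|^2/2$. So the right side is at most
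\[
\E\big(W(2G')-1\big)_++\E\big[\sigma^2(d+\|G'\|^2)\one\{W(G')>1\}\big].
\]
Average over $Y$, and use \eqref{eq:rare}, \eqref{eq:chi} and $5\sigma^2(d+\lambda)\le1$.
\end{proof}

\subsection{The truncated reverse step}

\begin{proposition}[From dissipation to Fisher divergence]
\label{prop:step}
Steps 2 and 3, started from $X\sim hq$, abort with probability at most $C\eta$. The sub-probability density $\hat hq$ of their output satisfies
\[
\int q\,\frac{\|\nabla\hat h\|^2}{\hat h}\lesssim\frac\eta{\sigma^2}.
\]
\end{proposition}

\begin{proof}
A trial in Step 3 ends the loop with probability $\alpha+(1-\alpha)(1-\omega)\ge e^{-4}$. So the expected number $m(y)$ of trials given $Y=y$ is at most $e^4$. An abort requires $|w|>1$, and \eqref{eq:rare} gives the first claim.

\emph{The output density.} Since $e^{w(y,x)}=q(x)/q(y)$,
\[
\hat h(x)=\int\varphi_\sigma(x-y)\chi(w(y,x))^2g(y)\dd y,\qquad g(y)=\int K(y,x_0)h(x_0)\dd x_0,
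\]
where
\[
K(y,x_0)=m(y)\,\varphi_\sigma(y-x_0)\,e^{w(y,x_0)-2}\,\omega(w(y,x_0))^2 .
\]
The function $e^{u-2}\omega(u)^2$ is at most the probability of ending the loop, with equality for $|u|\le1$. Hence the mass $\bar K(y)=\int K(y,x_0)\dd x_0$ satisfies
\begin{equation}
0\le1-\bar K(y)\le e^4\,\PP\big(|w(y,y+\sigma G')|>1\big).
\label{eq:mass}
\end{equation}
Also $K\le e^4\varphi_\sigma\one\{|w|\le2\}$ and $g\le e^2(p*\varphi_\sigma)/q$. In particular, $g(y)$ is bounded on $\{w(y,x)\le2\}$, locally uniformly in $x$. So $\hat h$ is locally Lipschitz and may be differentiated under the integral.

\emph{Its gradient.} Fix $x$, and write $y=x+\sigma G$ and $g_x=\chi(w(y,x))^2g(y)$. Then
\[
\nabla\hat h(x)=\sigma^{-1}\E[g_xG]-2\nabla V(x)\,\E\big[g(y)(\chi\chi')(w(y,x))\big].
\]
By \eqref{eq:gibbs} and Cauchy--Schwarz,
\begin{equation}
\frac{\|\nabla\hat h(x)\|^2}{\hat h(x)}\le\frac4{\sigma^2}\Ent_\gamma(g_x)+8\|\nabla V(x)\|^2\,\E\big[g(y)\one\{1<w(y,x)<2\}\big].
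\label{eq:two}
\end{equation}
In the last term, $q(x)g(y)\le e^4(p*\varphi_\sigma)(y)$. Its integral against $q$ is therefore $O(\eta/\sigma^2)$ by Lemma~\ref{lem:layer}.

\emph{The entropy term.} Let $\Phi(a,b)=a\log(a/b)-a+b$. Then $\Ent_\gamma(g_x)\le\E\Phi(g_x,h(x))$. Convexity in $a$ and $\Phi(0,b)=b$ give, with $\chi=\chi(w(y,x))$,
\[
\Phi(g_x,h(x))\le\chi^2\int K(y,x_0)\Phi(h(x_0),h(x))\dd x_0+\big(1-\chi^2\bar K(y)\big)h(x).
\]
Integrate against $q(x)\varphi_\sigma(x-y)$. The second term contributes $O(\eta)$, by \eqref{eq:mass} and \eqref{eq:rare}. Where the first term is nonzero, $q(x)\le e^2q(y)\le e^4q(x_0)$. It therefore contributes at most
\[
e^8\iint\varphi_{\sqrt2\sigma}(x-x_0)\min\{q(x),q(x_0)\}\,\Phi(h(x_0),h(x))\dd x\dd x_0=e^8\D_{\sqrt2\sigma}(h)\lesssim\eta,
\]
using $\Phi(a,b)+\Phi(b,a)=(a-b)\log(a/b)$. With \eqref{eq:two}, this proves the proposition.
\end{proof}

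\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Value queries.} Take $\lambda=C_0\Lambda$ and $T=C_0H_0/(\sigma^2\eps)$. As $C_0$ grows, $\eta/(\sigma^2\eps)$ tends to zero uniformly in the parameters. For a large universal $C_0$, an attempt therefore succeeds with probability at least $\frac12$. The output density is $\hat hq/\int\hat hq$, so Proposition~\ref{prop:step} gives $\F(\hat p\,\|\,q)\le\eps$. The expected number of queries is $O(T)$, and Markov's inequality gives the stated bound.

\emph{Score queries.} The algorithm uses $V$ only to toss coins with bias $\beta(w(a,a+v))$, where $\beta$ has a universal Lipschitz constant. We toss each coin by refining bounds on its bias, as in the series method \citep{devroye}.

The function $\psi(t)=w(a,a+tv)+t^2\|v\|^2/2$ is convex, with $\psi(0)=0$. A score query returns a subgradient of $\psi$. The increase of the subgradients over $[0,1]$ is at most
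\[
\Gamma:=\psi(2)+2\psi(-1)=w(a,a+2v)+2w(a,a-v)+3\|v\|^2 .
\]
So the two Riemann sums on $n$ equal intervals bracket $\psi(1)$ within $\Gamma/n$. Draw a uniform variable, and double $n$ until its comparison with the bias is decided. This gives the exact coin. It is undecided at level $n$ with probability at most $C\Gamma/n$.

For a Metropolis proposal at time $t$, Lemma~\ref{lem:osc} gives $\E\Gamma\lesssim\lambda+\D(h_t)$. Here we use that $\E s^2d\lesssim\lambda$, that $2\sqrt2\sigma\le3\sigma$, and that consecutive lengths $2^j\Sigma$ have comparable probabilities. For Steps 2 and 3, the expected sum of the $\Gamma$'s is $O(1)$, by \eqref{eq:osc} and $m\le e^4$. With \eqref{eq:dissip}, the sum over all coins has $\E\sum\Gamma\lesssim\lambda T$.

Let $n_*=C\lambda T$ with $C$ large. With probability $0.995$, every coin is decided by level $n_*$. The expected number of queries at levels up to $n_*$ is $O(\lambda T\log n_*)$. Markov's inequality completes the proof. \qed

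\section{Proofs for Section~\ref{sec:lsi}: gates}
\label{app:gate}

\subsection{A Poisson cloud}

Let $k\ge C\Lambda$ and $\Lambda\ge\log k$, and put
\[
r=\sqrt k/32,\qquad \theta=1/(1024\Lambda),\qquad \tau=100\Lambda/k\le\tfrac12 .
\]
Let $\Pi$ be a Poisson process on the ball $B(0,3\sqrt k)\subset\R^k$ with intensity $1/\mathrm{vol}\,B(0,r)$. Define
\[
u_a(x)=\frac k2\Big(1-\frac{\|x-a\|^2}{r^2}\Big)_+,\qquad u=\max_{a\in\Pi}u_a\quad(\max\emptyset=0).
\]
Then $0\le u\le k/2$, $\|\nabla u\|\le k/r$, and $u+512\|\cdot\|^2$ is convex. For $\|x\|\le2\sqrt k$, the variable $u(x)$ has the law of $U$, where
\[
\PP(U>t)=1-\exp\big(-(1-2t/k)_+^{k/2}\big)\le e^{-t}\qquad(t\ge0).
\]
For all other $x$, it is stochastically smaller than $U$. Since $\PP(U=0)=1/e$ and $\PP(U>1)\ge\frac15$, we have $c\le\Var U\le2$. Let $P_\tau$ be the Ornstein--Uhlenbeck semigroup.

\begin{lemma}[Regularity of the cloud]
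\label{lem:cloud}
With probability at least $1-e^{-3\Lambda}$, the following hold.
\begin{enumerate}
\item[(a)] For every $C^1$ function $F$ with $|F'(t)|\le e^{t/4}$, $\ \|P_\tau(F\circ u)-\E F(U)\|_{L^2(\gamma)}\le e^{-2\Lambda}$.
\item[(b)] For every $x$, the set $\Pi_x=\Pi\cap B(x,r)$ has at most $2k$ points, and $\sum_{a\in\Pi_x}\ip v{x-a}^2\lesssim k\log k$ for every unit vector $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $I_t(x)=\one\{u(x)>t\}-\PP(U>t)$. The event $\{u(x)\le t\}$ says that a ball about $x$, of radius at most $r$, is empty. The covariance of two such events is at most the expected number of points in the intersection of the balls. For $\|x\|,\|y\|\le2\sqrt k$ this gives
\[
\E[I_t(x)I_t(y)]\le\Big(1-\frac{\|x-y\|^2}{4r^2}\Big)_+^{k/2}\le e^{-128\|x-y\|^2}.
\]
Average over a stationary Ornstein--Uhlenbeck pair at time lag $2\tau$. The difference of the pair has variance at least $2\tau$ per coordinate, so
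\[
\E\|P_\tau I_t\|_{L^2(\gamma)}^2\le(1+512\tau)^{-k/2}+2e^{-k/2}\le3e^{-k\tau/2}.
\]
The left side is also at most $2e^{-t}$. Interpolating gives $\E\|P_\tau I_t\|_{L^2(\gamma)}\le\sqrt3\,e^{-k\tau/16-3t/8}$. Hence $\int_0^\infty e^{t/4}\|P_\tau I_t\|_{L^2(\gamma)}\dd t$ has mean at most $14e^{-6\Lambda}$. It is at most $e^{-2\Lambda}$ except with probability $14e^{-4\Lambda}$. Now use $F\circ u-\E F(U)=\int_0^\infty F'(t)I_t\dd t$.

(b) Only $\|x\|\le4\sqrt k$ matters. Take an $(r/k)$-net of this ball with at most $(300k)^k$ points, and let $r'=r(1+1/k)$. For a net point $x_0$, the number of points of $\Pi$ in $B(x_0,r')$ is Poisson with mean at most $e$. It exceeds $2k$ with probability at most $(e^2/2k)^{2k}$. For a unit vector $v$, the Poisson exponential formula and \eqref{eq:sphere} give
\[
\E\exp\Big(\frac k{4r'^2}\sum_{a\in\Pi\cap B(x_0,r')}\ip v{x_0-a}^2\Big)\le e^{e(\sqrt2-1)}\le4 .
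\]
Take a union bound over $x_0$, and over $v$ in a $\frac14$-net of the sphere of size at most $9^k$. Except with probability $2e^{-k}$, all counts are at most $2k$ and all these quadratic forms have norm $O(r^2\log k)$. Finally, $B(x,r)\subset B(x_0,r')$ for the nearest net point $x_0$. Replacing $x_0$ by $x$ at most doubles the quadratic form and adds $4r^2/k$.
\end{proof}

\subsection{Functional inequalities for one block}

Fix a cloud satisfying Lemma~\ref{lem:cloud}. For $0\le\beta\le1$, let $\mu_\beta=e^{\beta\theta u}\gamma/Z_\beta$. Since $P_\tau$ preserves means, part (a) gives
\begin{equation}
|Z_\beta-\E e^{\beta\theta U}|\le e^{-2\Lambda},\qquad \gamma(e^{u/4})\lesssim1 .
\label{eq:Z}
\end{equation}
In particular, $1\le Z_\beta\lesssim1$ and $\gamma\le C\mu_\beta$.

\begin{lemma}[Covariance with the cloud]
\label{lem:cov}
$\Cov_{\mu_\beta}(g,u)^2\lesssim(\Lambda/k)\,\mu_\beta(\|\nabla g\|^2)$ for all $g\in H^1(\gamma)$.
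\end{lemma}

\begin{proof}
The covariance is $\gamma(gF)$, where $F=(u-\mu_\beta(u))e^{\beta\theta u}/Z_\beta$ has $\gamma(F)=0$. Take norms in $L^2(\gamma)$. By \eqref{eq:Z}, $\|F\|\lesssim1$. By Lemma~\ref{lem:cloud}(a), $\|P_\tau F\|\lesssim e^{-2\Lambda}\le\sqrt\tau$. The spectral theorem gives $\|g-P_\tau g\|\le\sqrt\tau\|\nabla g\|$. With the Gaussian Poincar\'e inequality,
\[
|\gamma(gF)|\le|\gamma((g-P_\tau g)F)|+|\gamma(g\,P_\tau F)|\lesssim\sqrt\tau\,\|\nabla g\| .
\]
Conclude with $\gamma\le C\mu_\beta$.
\end{proof}

\begin{lemma}[Log-Sobolev inequality for the tilted block]
\label{lem:blocklsi}
The law $\mu=\mu_1$ has a universal log-Sobolev constant.
\end{lemma}

\begin{proof}
We first show that the region where the tilt is large cannot hold mass cheaply:
\begin{equation}
k\int_{\{\theta u\ge1\}}g^2\dd\mu\le\frac2k\,\mu(g^2)+C\log k\;\mu(\|\nabla g\|^2).
\label{eq:hardy}
\end{equation}
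Let
\[
\zeta(t)=\frac{e^{\min\{t,1/\theta\}/4}-1}{e^{1/(4\theta)}-1},\qquad
S=\sum_{a\in\Pi}\zeta(u_a),\qquad v(x)=\sum_{a\in\Pi}\zeta(u_a(x))\,(x-a).
\]
Then $0\le\zeta\le1$, $\zeta'\le(\zeta+k^{-3})/4$, and $S\ge1$ on $\{\theta u\ge1\}$. The field $v$ is Lipschitz and supported in $B(0,4\sqrt k)$. By Lemma~\ref{lem:cloud}(b),
\[
\nabla\cdot v=\sum_{a\in\Pi_x}k\Big(\zeta(u_a)-\zeta'(u_a)\frac{\|x-a\|^2}{r^2}\Big)\ge\frac{3k}4S-\frac1{2k},
\qquad \|v\|^2\lesssim Sk\log k,
\]
the second bound by Cauchy--Schwarz. Moreover,
\[
|\ip v{\nabla\log\mu}|\le rS(4\sqrt k+\theta k/r)\le kS/4 .
\]
Integrating $g^2\,\nabla\cdot(v\mu)$ by parts gives
\[
\frac k2\mu(g^2S)-\frac1{2k}\mu(g^2)\le2\mu\big(|g|\,\|\nabla g\|\,\|v\|\big)\le\frac k4\mu(g^2S)+C\log k\;\mu(\|\nabla g\|^2),
\]
which proves \eqref{eq:hardy}.

\emph{Poincar\'e inequality.} On $\{\theta u<1\}$ we have $\mu\le e\gamma$. So \eqref{eq:hardy} gives $\mu(g^2)\lesssim\gamma(g^2)+\mu(\|\nabla g\|^2)$. Apply this to $g-\gamma(g)$. The Gaussian Poincar\'e inequality and $\gamma\le C\mu$ yield $\Var_\mu(g)\lesssim\mu(\|\nabla g\|^2)$.

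\emph{Entropy.} By Holley--Stroock, $\mu'\propto e^{\min\{\theta u,1\}}\gamma$ has log-Sobolev constant $e$. Write $\mu=e^\psi\mu'$. Then $\psi\ge-C$ and $\|\nabla\psi\|^2\lesssim\theta^2k\one\{\theta u\ge1\}$. Hence
\[
\Ent_\mu(g^2)=\Ent_{\mu'}(g^2e^\psi)-\mu(g^2\psi)\lesssim\mu(\|\nabla g\|^2)+\mu(g^2\|\nabla\psi\|^2)+\mu(g^2).
\]
By \eqref{eq:hardy} and $\theta^2\log k\le1$, the middle term is bounded by a constant times the other two. Tightening completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gate}}

Choose large universal constants $C_1$ and $C_2$, in this order, and then the constant in the hypothesis $d\ge C\Lambda^5$. Put
\[
k=\Big\lfloor\frac d{C_1\Lambda^3}\Big\rfloor,\qquad
\delta_0=\frac{C_2\Lambda^5}{\kappa d},\qquad
n=\Big\lceil\frac{8\log(1/\delta_0)}{\theta^2\Var U}\Big\rceil .
\]
Then $\delta_0$ is as small as we wish, and $\log(1/\delta_0)\le\Lambda$. So $n\theta^2\lesssim\Lambda$, $n\theta^3\lesssim1$ and $nk\le d$. Take $n$ independent copies $u^{(i)}$ of $u$, acting on disjoint blocks $x_i$ of $k$ coordinates. Define
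\[
\xi(x)=\prod_{i=1}^n\frac{\exp(\theta u^{(i)}(x_i))}{\E e^{\theta U}} .
\]
Property (G1) follows from $512\theta\le\frac12$ and $\log\xi\le\theta d/2$.

The variable $U$ has an exponential tail. Expanding its cumulant generating function gives, uniformly in $\beta\in[0,1]$,
\[
M(\beta):=\Big(\frac{\E e^{\beta\theta U}}{(\E e^{\theta U})^\beta}\Big)^n
=\exp\Big(-\frac{n\theta^2\Var U}2\,\beta(1-\beta)+O(1)\Big).
\]
Thus $M(\frac12)\lesssim\delta_0\lesssim\min_\beta M(\beta)$. Independence and stochastic domination give (G2) with $\delta=M(\frac12)$.

With probability at least $1-ne^{-3\Lambda}\ge1-d^{-2}$, every block satisfies Lemma~\ref{lem:cloud}. On this event, \eqref{eq:Z} gives $|\gamma(\xi^\beta)/M(\beta)-1|\le2/d$ for all $\beta$. This proves the bounds on $\gamma(\xi)$ and $\gamma(\sqrt\xi)$. Lemma~\ref{lem:blocklsi} and tensorization give the log-Sobolev inequality for $\nu$.

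For \eqref{eq:meandiff}, interpolate through the product laws $\nu_\beta\propto\xi^\beta\gamma$. Apply Lemma~\ref{lem:cov} in each block with the other coordinates fixed, and then Cauchy--Schwarz:
\[
\Big(\frac{\dd}{\dd\beta}\nu_\beta(f)\Big)^2=\theta^2\Big(\sum_i\Cov_{\nu_\beta}(f,u^{(i)})\Big)^2
\lesssim\frac{n\theta^2\Lambda}k\,\nu_\beta(\|\nabla f\|^2).
\]
Since $\xi^\beta\le1+\xi$, we have $\nu_\beta\le C\delta_0^{-1}(\gamma+\nu)$. Integrating over $\beta$ gives \eqref{eq:meandiff} with constant $C\Lambda^2/(k\delta_0)$. This is at most $\kappa$ when $C_2$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:lsi}}

If $\F(\hat p\,\|\,q)\le L/(4\kappa)$, the log-Sobolev and Pinsker inequalities give $\mathrm{TV}(\hat p,q)\le\frac14$. So the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, rescale to $L=2$ and let $p_0=\gamma$. Take a gate with parameter $\kappa'=c\kappa\ge1$, and set
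\[
V(x)=\tfrac12\|x\|^2-\log\max\{1,\xi(x)\}.
\]
By (G1), Assumption~\ref{ass} holds. On the event (G3),
\[
\gamma\le2.1\,q,\qquad q(\xi\ge1)\ge\frac{\gamma(\xi)-\gamma(\sqrt\xi)}{2.1}>\frac13 .
\]
In particular, $\KL(p_0\,\|\,q)\le1$.

Let $\bar\nu=\frac12(\gamma+\nu)$. The decomposition of entropy and the two-point inequality give
\[
\Ent_{\bar\nu}(f^2)\le\tfrac12\Ent_\gamma(f^2)+\tfrac12\Ent_\nu(f^2)+\tfrac12\Big(\sqrt{\gamma(f^2)}-\sqrt{\nu(f^2)}\Big)^2 .
\]
The last difference is at most $\sqrt{\Var_\gamma f}+\sqrt{\Var_\nu f}+|\gamma(f)-\nu(f)|$ in absolute value. By (G3), $\bar\nu$ therefore has log-Sobolev constant $C\kappa'$. The densities of $q$ and $\bar\nu$ agree up to a universal factor. So $q$ has log-Sobolev constant $\kappa/2$ if $c$ is small, and it is an admissible target.

Suppose an algorithm uses $N$ queries. Run it on the potential $\frac12\|x\|^2$, stopping after at most $N$ queries. The queries and the output of this run are independent of $\xi$. By (G2), all of them lie in the open set $\{\xi<1\}$, except with probability $(N+1)\delta$. When they do, the run on $V$ is the same. Therefore
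\[
\PP\big(\text{(G3) holds and the output on $V$ lies in }\{\xi\ge1\}\big)\le0.01+(N+1)\delta .
\]
Correctness makes the left side at least $(1-d^{-2})(\frac13-\frac14)$. Hence $N\ge c/\delta$. \qed

\section{Proofs for Section~\ref{sec:lower}: a chain of gates}
\label{app:lower}

Rescale to $L=2$. For large universal $C_3,C_4$ and small universal $c_1,c_2$, put
\[
\ell^2=C_3\Lambda,\qquad J=\lfloor c_1H_0/\ell^2\rfloor,\qquad b=C_4\ell,\qquad \kappa=\frac{c_2}{\ell\eps}.
\]
The constants in the hypotheses of Theorem~\ref{thm:lower} are chosen last. They ensure that $\ell$ is large, $b\le e^{\ell^2/16}$ and $\kappa\ge\ell^2$.

If $J=0$, then $H_0\lesssim\Lambda$. In that case the theorem follows from the instances of Theorem~\ref{thm:lsi} with condition number $L/(4\eps)$, since on them $\F\le\eps$ implies $\mathrm{TV}\le\frac14$. From now on, $J\ge1$.

\subsection{The target}

Write points as $(x,z)\in\R^{d-m}\times\R^m$, where $m=\lceil d/2\rceil$. Let $\xi_0,\dots,\xi_{J-1}$ be independent gates on $\R^{d-m}$ with parameters $\kappa$ and $\Lambda$. Let $e_1,\dots,e_J$ be an independent, uniformly random orthonormal system in $\R^m$. Put $a_0=0$, $a_j=\ell(e_1+\dots+e_j)$ and $s_j=\ip z{e_j}$. Define
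\[
A_j(z)=\varphi(z-a_j),\qquad B_j(z)=\max_{a\in[a_j,a_{j+1}]}\varphi(z-a),\qquad \Omega(z)=\varphi(z)\,e^{(\|z\|^2-1.2m)/20}.
\]
Thus $A_j$ is a Gaussian at the $j$th vertex of a path, and $B_j$ is a tube leading to the next vertex. The wider Gaussian $\Omega$ hides the path from distant queries. By orthogonality,
\begin{equation}
A_j=A_{j-1}e^{\ell s_j-\ell^2/2},\qquad \max\{A_j,A_{j+1}\}\le B_j\le A_je^{s_{j+1}^2/2}.
\label{eq:AB}
\end{equation}
Let $g_j=b^j\max\{A_j(z),\,\xi_j(x)B_j(z)\}$ for $j<J$, and $g_J=b^JA_J$. The potential is given by
\begin{equation}
e^{-V}=\varphi(x)\max\{\Omega,\Psi\},\qquad
\Psi=\max_{S\subset\{0,\dots,J\}}\frac{\sum_{j\in S}g_j}{1+|S|/(J+1)} .
\label{eq:V}
\end{equation}
Sums and maxima of log-convex functions are log-convex. So (G1) implies Assumption~\ref{ass} with $L=2$.

The function $\Psi$ is comparable to a sum, but it ignores small terms exactly. Indeed, $\frac12\sum_jg_j\le\Psi\le\sum_jg_j$. Removing an index from a maximizing set $S$ cannot increase the quotient, so
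\begin{equation}
g_i\ge\Psi/(J+1)\qquad\text{for every $i$ in a maximizing set.}
\label{eq:active}
\end{equation}

Call a point \emph{far} if $\|z\|^2>1.4m$. At such a point,
\[
\Omega/\varphi\ge e^{\|z\|^2/140},\qquad \sum_jg_j/\varphi\le(J+1)\,b^J\,e^{m/2000+\ell\sqrt J\|z\|}.
\]
Since $J\ell^2\le2c_1m$, a small $c_1$ gives
\begin{equation}
\textstyle\sum_jg_j<\Omega\qquad\text{at every far point.}
\label{eq:far}
\end{equation}
The function $\Omega$ is a multiple of the $N(0,\frac{10}9I)$ density. At least half of its mass lies in $\{\|z\|^2\le1.2m\}$, where $\Omega\le A_0$. In particular, $\int\Omega\le2$.

Call the instance \emph{good} if every gate satisfies (G3). This has probability at least $0.99$. Take $p_0=\gamma$ on $\R^d$, so that $p_0\le2e^{-V}$. Since $\int B_j=1+\ell/\sqrt{2\pi}$, a good instance has $\int e^{-V}\lesssim b^{J+1}$. Hence $p_0\le e^{J\ell^2}q\le e^{H_0}q$, and good instances are admissible.

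\subsection{Stationary laws lie at the end of the path}

Let $E=\{\|z\|^2\le1.4m,\ s_J\ge\ell/4\}$.

\begin{lemma}
\label{lem:end}
For a good instance, $\F(p\,\|\,q)\le\eps$ implies $p(E)\ge\frac12$.
\end{lemma}

\begin{proof}
Define the measures $\mathsf A_j=\gamma\otimes A_j$, $\mathsf B_j=(\xi_j\gamma)\otimes B_j$ and $\mathsf O=\gamma\otimes\Omega$, and let
\[
\Xi'=\mathsf O+\sum_{j<J}b^j(\mathsf A_j+\mathsf B_j),\qquad \Xi=\Xi'+b^J\mathsf A_J .
\]
Then $\frac15\Xi\le e^{-V}\le\Xi$. So $f=\sqrt{pe^V}$ satisfies $\Xi(f^2)\le5$ and $\Xi(\|\nabla f\|^2)\lesssim\eps$. Put
\[
\mathcal E_j=(\mathsf A_j+\mathsf B_j+\mathsf A_{j+1})(\|\nabla f\|^2).
\]

The measure $\mathsf B_j$ has mass $O(\ell)$. Once normalized, it is the product of $\nu_j\propto\xi_j\gamma$, a standard Gaussian, and a log-concave law on $\R$ with variance $O(\ell^2)$. If $\bar f_j$ is the mean of $f$ under this law, the Poincar\'e inequality gives
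\[
\mathsf B_j\big((f-\bar f_j)^2\big)\lesssim\ell^2\mathcal E_j .
\]
For $i\in\{j,j+1\}$, \eqref{eq:AB} gives $\nu_j\otimes A_i\le2\mathsf B_j$. The last display, and \eqref{eq:meandiff} applied for each fixed $z$, yield
\[
\big((\nu_j\otimes A_i)(f)-\bar f_j\big)^2\lesssim\ell^2\mathcal E_j,\qquad
\big((\nu_j\otimes A_i)(f)-\mathsf A_i(f)\big)^2\lesssim\kappa\,\mathcal E_j .
\]
So the three means $\mathsf A_j(f)$, $\bar f_j$ and $\mathsf A_{j+1}(f)$ differ by $O(\sqrt{\kappa\mathcal E_j})$. Adding the variances,
\[
(\mathsf A_j+\mathsf B_j)(f^2)\lesssim\ell\,\mathsf A_{j+1}(f^2)+\ell\kappa\,\mathcal E_j .
\]
Multiply by $b^j$ and sum over $j<J$:
\[
\sum_{j<J}b^j(\mathsf A_j+\mathsf B_j)(f^2)\lesssim\frac\ell b+\ell\kappa\eps=\frac1{C_4}+c_2 .
\]
The Gaussian measure $\mathsf O$ is dominated by $\mathsf A_0$ on a set carrying half its mass. Its Poincar\'e inequality therefore gives $\mathsf O(f^2)\lesssim\mathsf A_0(f^2)+\eps$. Thus $\Xi'(f^2)\lesssim1/C_4+c_2$.

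Outside $E$, we have $b^J\mathsf A_J\le\Xi'$. At far points this follows from \eqref{eq:far}, and on $\{s_J<\ell/4\}$ from \eqref{eq:AB}. Hence $p(E^c)\le2\,\Xi'(f^2)\le\frac12$, for $C_4$ large and $c_2$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may take $\delta$ in (G2) to be of order $\Lambda^5/(\kappa d)$. Let $n_0=\lfloor1/(400\delta)\rfloor$, and suppose a correct algorithm uses $N<n_0J/2$ queries. Truncate it after $N$ queries, and treat its output as one more queried point.

\emph{Truncated potentials.} For $j<J$, let $V_j$ be defined by \eqref{eq:V} with $g_j$ replaced by $b^jA_j$ and $g_i$ replaced by $0$ for $i>j$. Let $V_J=V$. Let $\mathcal G_j$ be generated by the algorithm's randomness, $e_1,\dots,e_j$ and $\xi_0,\dots,\xi_{j-1}$. Then $V_j$ is $\mathcal G_j$-measurable.

Say that a point which is not far
\begin{itemize}
\item \emph{opens gate $j$} if $\xi_j(x)B_j(z)\ge A_j(z)$;
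\item is \emph{$j$-exceptional} if, for some $i>j$, $|s_i|\ge\ell/4$ or $\xi_i(x)\ge e^{\ell^2/32}$.
\end{itemize}
We claim that $V$ and $V_j$ have the same germ at every point with neither property. At far points, this is \eqref{eq:far}. At other points, $g_j=b^jA_j$ nearby, and \eqref{eq:AB} gives, for $i>j$,
\[
g_i/g_j\le\big(be^{-\ell^2/4}\big)^{i-j}e^{\ell^2/16}\le e^{-\ell^2/8}<\frac1{2(J+1)} .
\]
By \eqref{eq:active}, no maximizing set at a nearby point contains an index $i>j$. This proves the claim.

\emph{One query.} Condition on $\mathcal G_j$, and fix a point that is not far. Each $e_i$ with $i>j$ is uniform on the unit sphere of a space of dimension $m-j\ge\frac{14}{15}m$. So \eqref{eq:sphere} gives $\E e^{s_i^2/4}\le2$. By \eqref{eq:AB}, (G2) and Markov's inequality,
\begin{equation}
\PP(\text{it opens gate }j\mid\mathcal G_j)\le2\delta,\qquad
\PP(\text{it is $j$-exceptional}\mid\mathcal G_j)\le3Je^{-\ell^2/64}.
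\label{eq:onequery}
\end{equation}

\emph{A simulated run.} Keep an index $j$, initially $0$. At each queried point, increase $j$ as long as $j<J$ and the point opens gate $j$. Then answer with the germ of $V_j$. Let $T_j$ be the number of the query at which the index reaches $j$, with $T_0=1$.

Until the index exceeds $j$, the queried points agree with those of the run whose index is capped at $j$. That run and $T_j$ are $\mathcal G_j$-measurable, so \eqref{eq:onequery} applies to its points. This has two consequences.

First, call stage $j$ \emph{short} if $T_j<\infty$ and $T_{j+1}<T_j+n_0$. Each stage is short with probability at most $2\delta n_0\le\frac1{200}$. With probability at least $0.99$, fewer than half of the stages are short. In that case the index never reaches $J$, because $N<n_0J/2$.

Second, the probability that some point is answered at an index $j$ for which it is $j$-exceptional is at most $3(N+1)J^2e^{-\ell^2/64}$. Since $J\le e^\Lambda$ and $N\le e^{2\Lambda}$, this is at most $0.01$ when $C_3$ is large.

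Outside these two failure events, the simulated run is the true run, and its output lies outside $E$. Allow a further $0.01$ for exceeding $N$ queries. The probability that the instance is good and the output lies in $E$ is then at most $0.03$. By Lemma~\ref{lem:end}, it is at least $0.99\cdot\frac12$, a contradiction. Therefore
\[
N\ge\frac{n_0J}2\ge c\,\frac{\kappa d}{\Lambda^5}\cdot\frac{H_0}{\ell^2}\ge\frac c{\Lambda^7}\cdot\frac{dH_0}\eps .
\]
Undoing the rescaling proves the theorem. \qed

\end{document}
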